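# Bias-Cancelling Divergences for Covariate Balancing in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which divergence should define the balancing weights in a regression discontinuity (RD) design when the number $k$ of balanced functions grows with the effective sample size $N=nh$. Empirical likelihood (EL) removes the nonlinearity bias of order $k/N$. We show that EL is the second level of an infinite hierarchy. There is a universal power series $1-t+t^2-\frac43t^3+\frac53t^4-\cdots$, and a divergence has order at least $r$ if its weight function matches this series through degree $2r-2$. We assume bounded leverage, bounded outcome moments, a stable projection and a smoothing bias of order $N^{-1/2}$. If linear combinations of the covariates have comparable moments, the estimator keeps its usual normal limit for $k=o(N^{1-1/(2r)})$. One fixed convex divergence then allows $k\le N^{1-\eta}$ for every $\eta>0$. Without the moment comparison, the best exponent over all smooth divergences is $5/6$ when the covariate density changes smoothly across the cutoff and $nh^7=O(1)$. It is attained by the weights $1/(1+t+t^3/3)$. When only covariate means are continuous, the best exponent is $3/4$, attained by EL. The exponents are sharp for local linear estimation with the uniform or triangular kernel. Under undersmoothing they also govern the Wilks theorem.

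## 1 Introduction

An RD estimate is computed from the observations near the cutoff, so a modest list of covariates can be long relative to the sample that is actually used. Calonico, Cattaneo, Farrell and Titiunik (2019) incorporate covariates by regression. Ma and Yu (2020, MY hereafter) instead reweight the observations so that the covariates balance exactly, with weights that minimize a Cressie–Read divergence. All members of that family have the same first-order behavior. MY single out EL because its leading nonlinearity bias stays bounded as covariates are added, while that of the other members can be of order $k/N$.

This paper asks whether the cancellation can be continued: can another divergence also remove the bias of order $(k/N)^2$, $(k/N)^3$, and so on? Lemma 1 constructs a power series that does not depend on the data-generating process and uses it to assign an order to every smooth divergence. Theorem 1 expresses the bias in terms of this order. Theorems 2 and 3 find the exponent $a$ such that $k=o(N^a)$ guarantees the usual normal limit and $k\asymp N^a$ does not. Theorem 4 does the same for the likelihood ratio. Under the regularity conditions of Section 2, and a kernel condition for sharpness, the exponents are as follows.

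| Weight function | Order | Mean balance (Assumption 1) | Continuous covariate law (1 and 2) | Diffuse covariates (1 and 3) |
|---|---|---|---|---|
| Cressie–Read other than EL | 1 | 1/2 | 1/2 | 1/2 |
| EL, $1/(1+t)$ | 2 | 3/4 | 3/4 | 3/4 |
| $1/(1+t+t^3/3)$ | 3 | 3/4 | 5/6 | 5/6 |
| Any of order $r\ge4$ | $r$ | 3/4 | 5/6 | $1-1/(2r)$ |
| Any of infinite order | $\infty$ | 3/4 | 5/6 | every $a<1$ |

Whether EL is the best divergence therefore depends on which of the two usual forms of predeterminedness one assumes. If only covariate means are continuous at the cutoff, no smooth divergence improves on its exponent. If the covariate distribution is continuous in the sense of Assumption 2, one extra term in the weight formula does. With diffuse covariates, a single divergence removes the bias to all orders. Both new divergences give positive, exactly balancing weights from one convex program that does not use the outcome.

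**Related literature.** The bias property of EL is due to Newey and Smith (2004). Ragusa (2011) studies other divergences that share it, and Ma, Wu and Zhang (2026) compare the second-order bias of calibration discrepancies in experiments. These results concern the $1/N$ term. MY's sieve theorem requires $k=o(N^{1/3})$, under different regularity conditions. Ma, Sasaki and Yu (2026) extend Cressie–Read balancing to other RD estimands. Shen and Xu (2026) treat the EL test of all $k$ restrictions for $k$ nearly of order $N^{2/3}$.

Many covariates can also be handled by modifying the estimator. Examples are the jackknife (Lin et al., 2024), cross-fitting (Noack, Olma and Rothe, 2021; Chiang, Matsushita and Otsu, 2023) and explicit debiasing, which reaches $k=o(N)$ for regression adjustment (Lu, Yang and Wang, 2023). Our question is what the choice of divergence can achieve with no such step. To our knowledge, the universal series, the cancellation to all orders and the optimal exponents over all divergences are new.

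Our construction is motivated by the leave-one-out analysis of high-dimensional M-estimators (El Karoui et al., 2013), which Bean et al. (2013) use to choose a loss function. The graph bound in Lemma 2(a) adapts the method of Mingo and Speicher (2012). The dominance of cactus graphs is familiar in random matrix theory (Cébron, Dahlqvist and Male, 2016). Liu et al. (2026) use graph counting to bound the bias of higher-order influence functions.

**Organization.** Section 2 gives the setting. Section 3 defines the order of a divergence. Section 4 studies the estimator and Section 5 the likelihood ratio. Section 6 concludes. Proofs are in the appendix.

**Notation.** $[t^j]F$ is the coefficient of $t^j$ in a series $F$. The Euclidean norm of a vector or tensor is $\|\cdot\|$, and $\|\cdot\|_\nu$ is the $L^\nu(\mu)$ norm for the measure $\mu$ defined below. $\Gamma$ is a standard normal variable. Constants $C$ do not depend on $n$.

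## 2 Regression discontinuity designs with many covariates

We observe $n$ i.i.d. copies $\xi_i$ of $\xi=(Y,D,X,Z)$, whose law may depend on $n$. Here $Y$ is the outcome, $D$ the binary treatment, $X$ the score and $Z$ the covariates. The estimand $\vartheta$ is the jump of $\mathrm E[Y\mid X=x]$ at $x=0$ divided by that of $\mathrm E[D\mid X=x]$. Put $M=Y-\vartheta D$.

Let $\mathcal K$ be the boundary equivalent kernel of local polynomial regression of order $p$. It is bounded, supported on $[0,1]$, integrates to one and is orthogonal to $t,\dots,t^p$. As in MY's minimum-contrast estimator and likelihood ratio, we use $W=\mathrm{sgn}(X)\mathcal K(|X|/h)$. The balanced functions are $\rho(Z)\in\mathbb R^k$, the first being the constant. Let $N=nh$, $\kappa=k/N$ and
$$\mu(\cdot)=h^{-1}\Pr[\xi\in\cdot\,,\ |X|\le h],\qquad \Sigma=\int W^2\rho\rho^\top d\mu,\qquad g=\Sigma^{-1/2}W\rho .$$
Define $P(\xi,\xi')=g(\xi)^\top g(\xi')$ and $\ell=\|g\|^2$. The operator $\Pi$ with kernel $P$ is the orthogonal projection of $L^2(\mu)$ onto the span of $g$. The adjusted outcome is $f=WM-\Pi(WM)$, so $\int fg\,d\mu=0$.

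**Assumption 1.**

(a) $h\to0$, $N\to\infty$ and $k\le N^{1-\eta}$ for a fixed $\eta>0$. The density of $X$ is uniformly bounded, and $\|M\|_\nu=O(1)$ for every $\nu<\infty$.

(b) $\Sigma$ is nonsingular and $\ell\le Ck$.

(c) For every $\nu\in[2,\infty)$, $\|\Pi a\|_\nu\le C_\nu\|a\|_\nu$ for all functions $a$.

(d) $\|\int g\,d\mu\|+|\int f\,d\mu|=O(N^{-1/2})$.

(e) $\int f^2d\mu\to\sigma^2>0$ and $\int WD\,d\mu\to\delta\ne0$.

Part (b) bounds the leverage. Part (c) holds if $\sup_\xi\int|P(\xi,\cdot)|d\mu$ is bounded, which is the usual stability property of cell indicators and splines. Part (d) is covariate balance in means together with a bound on the smoothing bias. By Taylor's theorem it holds if $nh^{2p+3}=O(1)$ and the conditional means of $M$ and $\Sigma^{-1/2}\rho$, multiplied by the density of $X$, are continuous at zero and have $(p+1)$-th derivatives of bounded norm on each side.

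We consider two separate strengthenings.

**Assumption 2.** $(X,Z)$ has a density $\phi$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure, with
$$|\phi(x,z)-\phi(-x,z)|\le Ch\{\phi(x,z)+\phi(-x,z)\}\quad\text{for }|x|\le h.$$
In addition, $nh^7=O(1)$.

**Assumption 3.** For every $\nu<\infty$, $\|a^\top g\|_\nu\le C_\nu\|a\|$ for all $a\in\mathbb R^k$.

Assumption 2 is a quantitative form of strong predeterminedness. Its bandwidth condition follows from $nh^{2p+3}=O(1)$ when $p\le2$. Covariates that satisfy Assumption 3 are called diffuse. The assumption holds for uniformly sub-Gaussian $g$ and implies Assumption 1(c). It fails for indicators of many small cells.

## 3 Generalized entropy balancing

### 3.1 Weight functions

A *weight function* is a $C^\infty$ function $\psi$ on an open interval containing zero, with $\psi'<0$, $\psi(0)=1$ and $\psi'(0)=-1$. It does not depend on $n$. Write $\psi_j=\psi^{(j)}(0)/j!$. Let $\Psi(t)=\int_0^t\psi$ on the interval and $\Psi=-\infty$ elsewhere. Define
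$$\hat\lambda=\arg\max_\lambda\sum_i\Psi(\lambda^\top g_i),\qquad \hat w_i=\psi(\hat\lambda^\top g_i),\qquad \hat\vartheta=\frac{\sum_i\hat w_iW_iY_i}{\sum_i\hat w_iW_iD_i}.$$
The weights are unchanged if $g_i$ is replaced by $W_i\rho(Z_i)$, so they are feasible. They minimize $\sum_i\Phi(w_i)$ subject to $\sum_iw_iW_i\rho(Z_i)=0$, where $\Phi(w)=\sup_t\{\Psi(t)-wt\}$. Up to normalization, every smooth divergence with $\Phi''>0$ and a minimum at one arises in this way. Rescaling the weights to sum to one does not affect $\hat\vartheta$.

The Cressie–Read divergence with index $\varrho$ has $\psi(t)=\{1+(1+\varrho)t\}^{-1/(1+\varrho)}$, so $\psi_2=1+\varrho/2$. EL is the case $\varrho=0$.

### 3.2 The order of a divergence

Let $w(t,q)$ be the formal power series that solves
$$w=\psi(t+qw).\tag{1}$$
Taking expectations term by term, define two power series in $q$:
$$U(q)=\mathrm E\,w(\sqrt q\,\Gamma,q)-1,\qquad R(q)=\mathrm E\,(w^2+\partial_tw)(\sqrt q\,\Gamma,q).$$

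**Lemma 1.** *There is exactly one formal series $\psi^*=1-t+\cdots$ for which $U=R=0$. It begins*
$$\psi^*(t)=1-t+t^2-\tfrac43t^3+\tfrac53t^4-\tfrac73t^5+\tfrac{142}{45}t^6-\cdots.$$
*There is a positive weight function on $\mathbb R$ with this Taylor series.*

The *order* of $\psi$ is
$$r=\sup\{j\ge1:\ \psi_i=\psi_i^*\text{ for all }i\le2j-2\}.$$
When $r<\infty$, the proof of Lemma 1 shows that
$$U(q)=\alpha q^r+O(q^{r+1}),\qquad R(q)=\beta q^{r-1}+O(q^r),\qquad(\alpha,\beta)\ne(0,0).\tag{2}$$
A Cressie–Read divergence with $\varrho\ne0$ has $r=1$ and $(\alpha,\beta)=(\varrho/2,0)$. EL has $r=2$ and $(\alpha,\beta)=(-1,1)$. The function
$$\frac1{1+t+t^3/3}=1-t+t^2-\tfrac43t^3+\tfrac53t^4-2t^5+\cdots,$$
on the interval where it is positive, has $r=3$.

**Remark 1.** The following heuristic explains the definition and is not used in the proofs. Let $t$ be the value of $\lambda^\top g_i$ when $\lambda$ is computed without observation $i$, and let $q$ be the leverage of that observation. Including it moves the index by about $q\hat w_i$, which gives (1). The condition $R=0$ is an information equality, under which $t$ has variance $q$. The condition $U=0$ then says that an observation has expected weight one whatever its leverage.

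## 4 Properties of the balancing estimator

### 4.1 Nonlinearity bias

Exact balance gives $\hat\vartheta-\vartheta=S/\hat\delta$, where $S=N^{-1}\sum_i\hat w_if_i$ and $\hat\delta=N^{-1}\sum_i\hat w_iW_iD_i$.

**Theorem 1.** *Suppose that Assumption 1 holds and $\psi$ has order $r$. Then $\hat\lambda$ exists and is unique with probability approaching one, $\hat\delta\to_p\delta$, and*
$$S=\frac1N\sum_if_i+\mathscr B_n+o_p(N^{-1/2})\tag{3}$$
*for a nonrandom sequence $\mathscr B_n$ with the following properties.*

*(a) $\mathscr B_n=O(\kappa^{\min(r,2)})$.*

*(b) If Assumption 2 also holds, $\mathscr B_n=O(\kappa^{\min(r,3)}+h\kappa^2)$.*

*(c) If Assumption 3 also holds, then $\mathscr B_n=o(N^{-1/2})$ for $r=\infty$, and for $r<\infty$*
$$\mathscr B_n=\frac1{N^r}\int f(\xi)\Big\{\alpha\,\ell(\xi)^r+\beta\int P(\xi,\xi')^2\ell(\xi')^{r-1}d\mu(\xi')\Big\}d\mu(\xi)+O(\kappa^{r+1})+o(N^{-1/2}).$$

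**Remark 2.** The leading term in (c) is $O(\kappa^r)$. For $r=1$ it is the familiar bias proportional to $\varrho$. For EL it is of order $(k/N)^2$, which a quadratic expansion cannot detect.

### 4.2 Asymptotic normality

We refer to the assumptions of parts (a), (b) and (c) of Theorem 1 as cases (a), (b) and (c). The *effective order* $\bar r$ is $\min(r,2)$, $\min(r,3)$ and $r$, respectively. Let $\mathscr V=\sigma^2/\delta^2$.

**Theorem 2.** *In any of the three cases, suppose that either $\bar r=\infty$ or $k=o(N^{1-1/(2\bar r)})$. Then*
$$\sqrt N\Big(\hat\vartheta-\vartheta-\delta^{-1}\!\int f\,d\mu\Big)\to_d\mathrm N(0,\mathscr V).$$

**Remark 3.** The centering term is the ordinary smoothing bias. The variance is that of the infeasible estimator that knows the projection $\Pi(WM)$. For a fixed set of covariates it is the variance in Theorem 1 of MY.

### 4.3 Sharpness

Let $\omega_j=\int_0^1\mathcal K^j$. We require $\omega_j>0$ for all $j\ge1$. For local linear estimation, the uniform kernel gives $\mathcal K(t)=4-6t$ and the triangular kernel gives $\mathcal K(t)=6(1-t)(1-2t)$. Both satisfy $\mathcal K(t)>|\mathcal K(1-t)|$ for $t<1/2$, so the requirement holds.

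**Theorem 3.** *Suppose that $\omega_j>0$ for all $j$. Fix a weight function and one of the three cases, with $\bar r<\infty$. Let $N\to\infty$, $nh^7=O(1)$, and let $k/N^{1-1/(2\bar r)}$ converge to a positive constant. There is a sequence of sharp RD designs that satisfies the assumptions of that case, has $\int f\,d\mu=0$, and gives*
$$\sqrt N(\hat\vartheta-\vartheta)\to_d\mathrm N(\mathscr B,\mathscr V)\quad\text{with }\mathscr B\ne0.$$

**Remark 4.** The barriers in cases (a) and (b) come from the bias terms
$$\frac2{3N^2}\iint f(\xi)P(\xi,\xi')^3\,d\mu\,d\mu\qquad\text{and}\qquad\frac2{3N^3}\iint f(\xi)P(\xi,\xi')^4\,d\mu\,d\mu .$$
Their coefficients are forced once the other terms of the same order have been cancelled. Both are negligible for diffuse covariates. The first is also negligible under Assumption 2, because $W$ changes sign at the cutoff while the covariate law barely changes.

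## 5 Likelihood ratio based inference

The analogue of MY's likelihood ratio is
$$\mathit{LR}(\theta)=2\sup_{\lambda,\lambda_0}\sum_i\Psi\big(\lambda^\top g_i+\lambda_0W_i(Y_i-\theta D_i)\big)-2\sup_\lambda\sum_i\Psi(\lambda^\top g_i).$$

**Theorem 4.** *If the conditions of Theorem 2 hold and $\int f\,d\mu=o(N^{-1/2})$, then $\mathit{LR}(\vartheta)\to_d\chi^2_1$. In the designs of Theorem 3, the limit is noncentral $\chi_1^2$ with noncentrality $\mathscr B^2/\mathscr V$.*

**Remark 5.** Take a weight function of infinite order, and suppose that Assumptions 1 and 3 and the undersmoothing condition hold. Inverting $\mathit{LR}$ with the usual critical value then gives an asymptotically valid confidence set for $k\le N^{1-\eta}$. Neither a bias nor a variance has to be estimated.

## 6 Conclusion and further discussion

In each of the three settings, the number of covariates that a divergence can balance is determined by how far its weight function agrees with $\psi^*$. EL agrees through the quadratic term. This is optimal under mean balance alone and can be improved under either stronger condition.

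The results are asymptotic and do not rank divergences at a given sample size. They do not cover $k=N^{1-o(1)}$. There may also be a cost for small $k$. Corcoran's (1998) condition for Bartlett correctability amounts to $\psi_2=1$ and $\psi_3=-1$, which excludes every divergence of order three or more.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Lagrange inversion applied to (1) gives
$$[t^aq^b]\,w=\frac1{b+1}\binom{a+b}{b}[t^{a+b}]\psi^{b+1}.$$
Thus $[t^aq^b]w$ and $[t^aq^b]w^2$ involve only the $\psi_i$ with $i\le a+b$. We have $U(0)=R(0)=0$, and for $j\ge1$
$$[q^j]U=(2j-1)!!\,\psi_{2j}+\text{a polynomial in }\psi_1,\dots,\psi_{2j-1},$$
$$[q^j]R=(2j+1)!!\,\psi_{2j+1}+\text{a polynomial in }\psi_1,\dots,\psi_{2j}.$$
Setting $[q]U,[q]R,[q^2]U,[q^2]R,\dots$ to zero therefore determines $\psi_2,\psi_3,\psi_4,\psi_5,\dots$ in turn. This proves existence and uniqueness, and also (2). The first three equations are
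$$\psi_2-1=0,\qquad3\psi_3+4\psi_2=0,\qquad3\psi_4+3\psi_3-2\psi_2+1=0.$$
After substitution, the next two are $15\psi_5+35=0$ and $15\psi_6-142/3=0$.

The formal series $\log\{-(\log\psi^*)'\}$ has no constant term. By Borel's lemma it is the Taylor series of a smooth, compactly supported function $\chi$. Then $\psi(t)=\exp(-\int_0^te^{\chi})$ is the required weight function. ∎

### A.2 Graph integrals

Graphs are finite and connected and may have loops and multiple edges. Let $d_v$ be the degree of $v$. Let $c=c(G)$ be the number of edges minus the number of vertices plus one, so that
$$\sum_v(d_v-2)=2c-2.\tag{4}$$
The *blocks* of $G$ are its loops, its bridges and its maximal 2-connected loopless subgraphs. Two vertices joined by parallel edges count as 2-connected. The number $c$ is additive over blocks.

A graph is a *cactus* if each block is a bridge or a cycle, where loops and double edges count as cycles. Any other block has at least two vertices of degree at least three within the block.

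Call a sequence of functions *moderate* if it is bounded in $L^\nu(\mu)$ for every $\nu<\infty$. By Assumption 1(a,c), constants and $f$ are moderate. Put
$$J_G(a)=\int\prod_{\text{edges }uv}P(\xi_u,\xi_v)\prod_va_v(\xi_v)\,d\mu(\xi_v).$$

**Lemma 2.** *Let Assumption 1 hold, let $G$ be fixed and let the $a_v$ be moderate.*

*(a) $J_G(a)=O(k^c)$.*

*(b) Under Assumption 2, if $a_v=1$ at some vertex of odd degree, then $J_G(a)=O(hk^c)$. The integral is zero if moreover $\phi(x,z)=\phi(-x,z)$.*

*(c) Under Assumption 3, if $G$ is not a cactus, then $J_G(a)=O(k^{c-1/2+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* $J_G(a)$ is the contraction of the tensors $T_v=\int a_vg^{\otimes d_v}d\mu$ along the edges. For a tensor $Q$ of order $i\ge1$, the facts $\int gg^\top d\mu=I$ and $\ell\le Ck$ give
$$\int\langle Q,g^{\otimes i}\rangle^2d\mu\le Ck^{i-1}\|Q\|^2 .$$
View $T_v$ as a linear map with at least one input index and at least one output index. By Cauchy–Schwarz,
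$$\|T_v\|_{\rm op}\le Ck^{(d_v-2)/2}\|a_v\|_\infty.\tag{5}$$

Suppose first that $G$ is a single block other than a bridge or a loop. For any distinct vertices $v_0,v_1$, there is an ordering from $v_0$ to $v_1$ in which every other vertex has an earlier and a later neighbor. This is the $st$-numbering theorem (Lempel, Even and Cederbaum, 1967), applied after adding the edge $v_0v_1$. We contract the tensors in this order.

Choose $v_1$ adjacent to $v_0$, fix $\xi_{v_0}$, and treat one edge $v_1v_0$ as an output of $v_1$. Then (5) applies at every $v\ne v_0$, and $v_0$ contributes $\|g(\xi_{v_0})\|^{d_{v_0}}$. By (4),
$$|J_G(a)|\le Ck^c\|a_{v_0}\|_1\prod_{v\ne v_0}\|a_v\|_\infty .$$
Since $v_0$ is arbitrary, multilinear Riesz–Thorin interpolation gives
$$|J_G(a)|\le Ck^c\prod_v\|a_v\|_{\nu_v}\quad\text{whenever }\sum_v1/\nu_v=1.\tag{6}$$

Now suppose that Assumption 3 holds and the block is not a cycle. Choose $v_0,v_1$ of degree at least three. At each of them,
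$$\|T_v\|^2\le\|a_v\|_\infty^2\iint|P|^{d_v}d\mu\,d\mu\le Ck^{d_v/2}\|a_v\|_\infty^2,$$
and $d_v/4\le(d_v-2)/2+1/4$. Using (5) at the other vertices, we get $|J_G(a)|\le Ck^{c-1/2}\prod_v\|a_v\|_\infty$. Interpolating with (6) gives, for sufficiently large finite $\nu$,
$$|J_G(a)|\le Ck^{c-1/2+\varepsilon}\prod_v\|a_v\|_\nu.\tag{7}$$

For a general graph, take a block $G_0$ that meets the rest of $G$ in one vertex, and integrate out its other vertices. The result is $k^{c(G_0)}$ times a moderate function of that vertex. This follows from Assumption 1(b) for a loop, from Assumption 1(c) for a bridge, and from (6) and duality otherwise. Products of moderate functions are moderate, so repeating this step proves (a). For (c), leave until last a block that is neither a bridge nor a cycle, and apply (7) to it.

For (b), let $a^\circ=\{\phi(x,z)-\phi(-x,z)\}/\{\phi(x,z)+\phi(-x,z)\}$, with $0/0=0$. Since $g$ is odd in $x$, we have $\int g^{\otimes d}d\mu=\int a^\circ g^{\otimes d}d\mu$ for odd $d$. We may therefore replace $a_v=1$ by $a^\circ$. As $|a^\circ|\le Ch$, part (a) applies. Under exact symmetry, $a^\circ=0$. ∎

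### A.3 Stochastic expansion

A *diagram* consists of a rooted plane tree $T$, so that children are ordered, and a partition of its vertices into *classes*. We require that a non-root vertex that is alone in its class have at least two children. The weight of the diagram is $\prod_{v\in T}\psi_{\mathrm{ch}(v)}$, where $\mathrm{ch}(v)$ is the number of children of $v$.

Merging each class to a point gives a rooted graph $G$. Its value of $c$ is the number of tree vertices minus the number of classes. At most $2c$ vertices lie in classes of size two or more, and every other non-root vertex has at least two children. Hence there are finitely many diagrams for each $c$.

Let $I_G(\xi)$ be the integral of $\prod_{uv}P(\xi_u,\xi_v)$ over the non-root vertices, with the root placed at $\xi$. Let $b_c$ be the weighted sum of $I_G$ over the diagrams with $c(G)=c$. In particular $b_0=1$. Fix an integer $L\ge\max(3,1/\eta)$, with $L\ge r$ if $r<\infty$, and define
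$$\mathscr B_n=\sum_{c=1}^LN^{-c}\int fb_c\,d\mu.\tag{8}$$

**Lemma 3.** *Under Assumption 1, $\hat\lambda$ exists and is unique with probability approaching one, $\max_i|\hat\lambda^\top g_i|=o_p(1)$, and (3) holds with $\mathscr B_n$ given by (8).*

*Proof.* **Step 1: Poisson sampling.** Let $\mu_N$ put mass $1/N$ on each observation with $|X_i|\le h$, and let $\Delta=\mu_N-\mu$. All our statistics are functions of $\mu_N$. Since $\ell\le Ck$, the matrix Bernstein inequality (Tropp, 2012) gives
$$\Big\|\int gg^\top d\mu_N-I\Big\|_{\rm op}=O_p\big(\sqrt{\kappa\log 2k}\big)=o_p(1).\tag{9}$$

The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability (Barbour and Hall, 1984). Here that probability is $O(h)$. We may therefore assume that $N\mu_N$ is a Poisson process with intensity $N\mu$.

The joint cumulant of $\int a_1d\Delta,\dots,\int a_jd\Delta$ is then zero for $j=1$ and $N^{1-j}\int a_1\cdots a_j\,d\mu$ for $j\ge2$. Hence, for any finite sum $Q$ of products of functions of one variable,
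$$\mathrm E\int Q\,d\Delta^{\otimes j}=\sum_\pi N^{|\pi|-j}\int Q_\pi\,d\mu^{\otimes|\pi|}.\tag{10}$$
The sum is over partitions of $\{1,\dots,j\}$ without singletons, and $Q_\pi$ identifies the arguments in each class. In particular, $\mathrm E\|\int fg\,d\mu_N\|^2=N^{-1}\int f^2\ell\,d\mu=O(\kappa)$.

**Step 2: trees.** Define a formal series $\lambda(\tau)=\sum_{j\ge1}\tau^j\lambda_j$ by
$$\int g\,\psi(u)\,d(\mu+\tau\Delta)=\int g\,d\mu,\qquad u=\lambda(\tau)^\top g .\tag{11}$$
This is equivalent to
$$\lambda(\tau)=\int g\{\psi(u)-1+u\}\,d\mu+\tau\int g\,\psi(u)\,d\Delta,$$
which determines the $\lambda_j$ recursively because $\psi(u)-1+u=O(u^2)$. Write $u_j=\lambda_j^\top g$ and $\int f\psi(u)\,d(\mu+\tau\Delta)=\sum_j\tau^jF_j$.

Iterating the recursion writes $F_j$ as a finite sum over rooted plane trees. Each vertex is integrated against $\mu$ or $\Delta$, with exactly $j$ against $\Delta$. Every non-root $\mu$-vertex has at least two children. The integrand is the product of $f$ at the root, $P$ on each edge and $\psi_{\mathrm{ch}(v)}$ at each vertex. By (10), the expectation of such an integral is a sum over diagrams of the weight times $N^{-c}\int fI_G\,d\mu$, with $c\ge j/2$. Lemma 2(a) gives
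$$\sum_{j\le2L}\mathrm EF_j=\int f\,d\mu+\mathscr B_n+O(\kappa^{L+1}).$$

In the covariance of two such integrals, only partitions that connect the two trees remain. The merged graph has $c=2j-|\pi|-1\ge j-1$ and carries the factor $N^{-c-1}$. Thus $\mathrm{Var}(F_j)=O(\kappa^{j-1}/N)$. Also $F_0+F_1=\int f\,d\mu_N$, since $\int fg\,d\mu=0$. As $\kappa^L\le1/N$,
$$\sum_{j\le2L}F_j=\int f\,d\mu_N+\mathscr B_n+o_p(N^{-1/2}).\tag{12}$$

For an integer $\nu\ge1$, both $\int u_j^{2\nu}d\mu$ and $\int u_j^{2\nu}d\Delta$ are sums of tree integrals with at least $2\nu j$ vertices integrated against $\Delta$. Therefore (10) and Lemma 2(a) give
$$\mathrm E\int u_j^{2\nu}\,d(\mu+\mu_N)=O(\kappa^{\nu j}).\tag{13}$$
Taking $\nu>1/\eta$ shows that $\max_i|u_j(\xi_i)|=o_p(1)$.

**Step 3: truncation.** Let $\tilde\lambda=\sum_{j\le2L}\lambda_j$ and $\tilde u=\tilde\lambda^\top g$. On the left side of (11), truncate both $\lambda(\tau)$ and the series of $\psi$ at degree $2L$. The coefficients of $\tau^0,\dots,\tau^{2L}$ are unchanged.

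Each remaining coefficient is a finite combination of integrals of $g\,u_{j_1}\cdots u_{j_l}$ against $\mu$ or $\mu_N$, with $j_1+\dots+j_l\ge2L$. By (9), (13) and Hölder's inequality, these have norm $O_p(\kappa^L)$. The Taylor remainder of $\psi$ obeys the same bound, since $\max_i|\tilde u(\xi_i)|=o_p(1)$. The argument also applies with $f$ in place of $g$. Setting $\tau=1$ and using Assumption 1(d), we obtain
$$\Big\|\int g\,\psi(\tilde u)\,d\mu_N\Big\|=O_p(N^{-1/2}),\qquad\int f\psi(\tilde u)\,d\mu_N=\sum_{j\le2L}F_j+O_p(N^{-1}).\tag{14}$$

**Step 4: the exact solution.** Consider the ball of radius $N^{-1/2}\log N$ around $\tilde\lambda$. On this ball $\max_i|\lambda^\top g_i|=o_p(1)$ uniformly. By (9), the Hessian of the concave function $\int\Psi(\lambda^\top g)\,d\mu_N$ is then $-I+o_p(1)$ in operator norm, uniformly on the ball. By (14), with probability approaching one the function has a unique maximizer, and $\|\hat\lambda-\tilde\lambda\|=O_p(N^{-1/2})$. The mean value theorem and Cauchy–Schwarz give
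$$S-\int f\psi(\tilde u)\,d\mu_N=-(\hat\lambda-\tilde\lambda)^\top\!\int fg\,d\mu_N+o_p(1)\|\hat\lambda-\tilde\lambda\|=o_p(N^{-1/2}).$$
Combining this with (12) and (14) proves (3). ∎

### A.4 Cancellation of the cactus diagrams

Let $b_c^\circ$ be the part of $b_c$ that comes from diagrams whose graph is a cactus.

**Lemma 4.** *We have $b_c^\circ=0$ for $1\le c<r$. If $r<\infty$, then*
$$b_r^\circ=(I-\Pi)\Big\{\alpha\ell^r+\beta\int P(\cdot,\xi')^2\ell(\xi')^{r-1}d\mu(\xi')\Big\}.$$

*Proof.* We compute the formal series $b^\circ=\sum_cy^cb_c^\circ$.

**Step 1: branches.** Orient each edge from parent to child. The *top* of a block is its vertex nearest the root. Every vertex of $G$ can be reached from the root by a directed path, so every vertex of a block other than the top is the head of an edge of that block. A block of a cactus is therefore one of the following:

1. a bridge pointing away from its top;
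2. a directed cycle;
3. two directed paths from the top to a common endpoint.

A *branch* is a block together with everything below it. For branches whose first block is of type 1, 2 and 3, let $m(\xi)$, $q(\xi)$ and $s(\xi)$ be the respective generating series. In these series the top is placed at $\xi$, the weights of the top class are omitted, and $y$ marks cycles. In type 3 the two initial edges are ordered. None of the series has a constant term, since a branch without cycles would contain a leaf that is alone in its class.

**Step 2: the structure of a class.** Fix a class $\mathcal C$. If it is the root class, its *entry vertex* is the root of $T$. Otherwise its entry vertices are the heads in $\mathcal C$ of edges of the block above it. There are two at the common endpoint of a type 3 block, and one in all other cases.

Every other vertex of $\mathcal C$ is the head of the last edge of a directed cycle with top $\mathcal C$. In $T$ it descends from the first edge of that cycle, because that edge is the only way into the branch. Contracting each such branch to one edge turns $\mathcal C$ into a plane forest with one tree for each entry vertex. Call the remaining child positions *open* and mark them by $t$. Each child position of a vertex is either open or leads through a type 2 branch to another such tree. The generating series of one tree therefore solves $w=\psi(t+qw)$, so it is $w(t,q)$.

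If the block above $\mathcal C$ has an edge leaving $\mathcal C$, that edge occupies one open position, which replaces $w$ by $\partial_tw$. The other open positions start type 1 branches singly or type 3 branches in pairs. Summing over these choices replaces $t^j$ by $\mathrm E(m+\sqrt s\,\Gamma)^j$. Write
$$\langle F\rangle=\mathrm E\,F(m+\sqrt s\,\Gamma,\,q).$$

The decomposition is reversible. Any choice of these ingredients makes each vertex of a class a descendant of an entry vertex, and hence of the root. It therefore gives exactly one diagram, apart from the restriction on singleton classes. That restriction removes the terms $1+\psi_1m=1-m$ at the end of a bridge and the term $\psi_1=-1$ at an interior vertex of a directed path.

**Step 3: the equations.** By Step 2, a class contributes:

- $\langle w\rangle$ at the root;
- $\langle w\rangle-1+m$ at the end of a bridge;
- $\langle\partial_tw\rangle+1$ at an interior vertex of a directed path;
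- $\langle w^2\rangle$ at a common endpoint.

Put $\mathsf A=-\int\langle\partial_tw\rangle gg^\top d\mu$ and $\mathsf B=\int\langle w^2\rangle gg^\top d\mu$, both of the form $I+O(y)$. A directed path with an arbitrary number of interior vertices contributes $\sum_{j\ge0}(I-\mathsf A)^j=\mathsf A^{-1}$. Therefore
$$b^\circ=\langle w\rangle,\qquad m=\Pi(\langle w\rangle-1+m),\qquad q=y\,g^\top\mathsf A^{-1}g,\qquad s=y\,g^\top\mathsf A^{-1}\mathsf B\mathsf A^{-1}g .$$

**Step 4: solution.** Let $e=s-q=y\,g^\top\mathsf A^{-1}(\mathsf B-\mathsf A)\mathsf A^{-1}g$, and note that $q=y\ell+O(y^2)$. Suppose that $m$ and $e$ are $O(y^j)$, which is true for $j=1$. Then
$$\langle w\rangle-1=U(q)-m+\psi_2e+O(y^{j+1}),\qquad\langle w^2+\partial_tw\rangle=R(q)+O(y^j).$$
It follows that
$$e=y\,g^\top\mathsf A^{-1}\Big(\int R(q)gg^\top d\mu\Big)\mathsf A^{-1}g+O(y^{j+1}),\qquad m=\Pi\{U(q)+\psi_2e\}+O(y^{j+1}).$$
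If $j<r$, both are $O(y^{j+1})$. For $r=\infty$, induction gives $m=e=0$ and $b^\circ=1$.

For $r<\infty$, the induction reaches $j=r$. By (2),
$$e=\beta y^r\int P(\cdot,\xi')^2\ell(\xi')^{r-1}d\mu(\xi')+O(y^{r+1}),\qquad b^\circ-1=(I-\Pi)(\alpha y^r\ell^r+\psi_2e)+O(y^{r+1}).$$
Finally $\psi_2\beta=\beta$, because $\beta=0$ when $r=1$ and $\psi_2=1$ when $r\ge2$. ∎

### A.5 Proofs of Theorems 1 and 2

Lemma 3 gives existence, uniqueness and (3). It also gives $\max_i|\hat w_i-1|=o_p(1)$, so $\hat\delta\to_p\delta$. By Lemma 2(a), the $c$-th term of (8) is $O(\kappa^c)$.

Every graph with $c=1$ is a cactus, so Lemma 4 proves Theorem 1(a).

If all degrees are even and $G$ is not a cactus, then two vertices have degree at least four, and (4) gives $c\ge3$. A non-cactus with $c=2$ therefore has vertices of odd degree. Their number is even, so one of them is not the root. Lemmas 2(b) and 4 now prove Theorem 1(b).

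Under Assumption 3, Lemma 2(c) bounds each non-cactus term of (8) by
$$CN^{-c}k^{c-1/2+\varepsilon}=CN^{-1/2}\kappa^{c-1/2}k^\varepsilon,$$
which is $o(N^{-1/2})$ for $\varepsilon<\eta/2$. Lemma 4 and $\Pi f=0$ prove Theorem 1(c).

Under the conditions of Theorem 2 we have $\mathscr B_n=o(N^{-1/2})$. In case (b) this uses $h=O(N^{-1/6})$ and $\kappa=o(N^{-1/6})$. Lyapunov's theorem gives $\sqrt N\int f\,d\Delta\to_d\mathrm N(0,\sigma^2)$. Theorem 2 follows from (3), Assumption 1(d) and $\hat\delta\to_p\delta$. ∎

### A.6 Proof of Theorem 3

Since $\sqrt N\kappa^{\bar r}$ has a positive limit, it suffices to find designs in which $\mathscr B_n/\kappa^{\bar r}$ has a nonzero limit.

**The designs.** Let $X$, $V$ and $\zeta$ be independent. The score $X$ is uniform on $[-1,1]$. The scalar $V$ is bounded and has a density, with $\mathrm EV=0$, $\mathrm EV^2=1$ and $\mathrm EV^3\ne0$. The vector $\zeta\in\mathbb R^{k-1}$ satisfies $\mathrm E\zeta\zeta^\top=I$ and $\|\zeta\|^2=k-1$. Let $H_j$ be the monic orthogonal polynomial of degree $j$ for the law of $V$, and let $\gamma_j=\mathrm E[H_j(V)V^j]>0$.

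For some $j\ge2$, take $D=\mathbb 1(X\ge0)$, $Y=\mathrm{sgn}(X)H_j(V)$ and $\rho=(1,Z^\top)^\top$, where $Z$ is $V\zeta$ or $\mathrm{sgn}(X)V\zeta$. Then $\vartheta=0$, $\Sigma=\omega_2I$, $\delta=1/2$ and
$$f=\mathcal K(|X|/h)H_j(V),\qquad\ell=W^2\{1+(k-1)V^2\}/\omega_2 .$$
Both $\int f\,d\mu$ and $\int g\,d\mu$ vanish. Assumption 2 holds with exact symmetry when $Z=V\zeta$.

The function $I_G$ is a polynomial in $V$ of degree at most the degree of the root of $G$. Hence a diagram whose root has degree less than $j$ contributes nothing to (8).

**The case $\bar r=r$.** Take $Z=V\zeta$ with independent Rademacher coordinates in $\zeta$. By Khintchine's inequality Assumptions 1–3 all hold, so Theorem 1(c) applies.

If $\alpha\ne0$, take $j=2r$. The term with $\beta$ vanishes, because it is quadratic in $V$ and $\beta=0$ when $r=1$. Thus
$$\mathscr B_n/\kappa^r\to\alpha\,\omega_{2r+1}\,\omega_2^{-r}\,\gamma_{2r}\ne0.$$
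If $\alpha=0$, then $\beta\ne0$. Taking $j=2$ gives
$$\mathscr B_n/\kappa^r\to\beta\,\omega_3\,\omega_{2r}\,\omega_2^{-r-1}\,\gamma_2\,\mathrm EV^{2r}\ne0.$$

**The case $\bar r<r$.** Let $d=\bar r+1$, so that $d=3$ in case (a) and $d=4$ in case (b). Take $j=d$, and let $\zeta$ be $\sqrt{k-1}$ times a uniformly chosen coordinate vector. Use $Z=\mathrm{sgn}(X)V\zeta$ in case (a) and $Z=V\zeta$ in case (b). Then $\sup_\xi\int|P(\xi,\cdot)|d\mu$ is bounded, so Assumption 1(c) holds.

By Lemma 4, the cactus diagrams with $1\le c\le\bar r$ cancel. Consider a non-cactus diagram with $c\le\bar r$ that contributes. Its root has degree at least $d$, and all other vertices have degree at least two. In case (b) all degrees are even, by Lemma 2(b). By (4), the root and exactly one other vertex have degree $d$, and the rest have degree two. Since the graph is not a cactus, it consists of $d$ paths that join these two vertices. As $\Pi^2=\Pi$, its value is $I_G(\xi)=\int P(\xi,\xi')^d\,d\mu(\xi')$.

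Let $\theta_d$ be the total weight of these diagrams. Direct integration gives
$$\mathscr B_n/\kappa^{\bar r}\to\theta_d\,\omega_{d+1}\,\omega_d\,\omega_2^{-d}\,\gamma_d\,\mathrm EV^d .$$
It remains to show that $\theta_d\ne0$.

A non-root class of degree two must be a pair of leaves, and two such classes cannot be adjacent. Each of the $d$ paths is therefore an edge leaving the root class, an edge entering it, or two edges meeting at a pair of leaves. Let the numbers of these be $i\ge1$, $i'$ and $l$.

The corresponding trees are generated by $A=\psi(t_1+x_1B)$ and $B=\psi(t_2+x_2A)$. Here $x_1,x_2$ mark the two kinds of direct edge, and $t_1,t_2$ mark leaves attached to the two classes. The leaves can be paired in $l!$ ways. Lagrange inversion gives
$$[x_2^{i'}]A=\frac1{i'+1}[v^{i'}]\,\psi\big(t_1+x_1\psi(t_2+v)\big)^{i'+1}.$$
Extracting the coefficient of $x_1^it_1^lt_2^l$, we obtain
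$$\theta_d=\sum_{\substack{i+i'+l=d\\ i\ge1}}\frac{l!}{i'+1}\binom{i+l}{l}\binom{i'+l}{l}\,\big([t^{i+l}]\psi^{i'+1}\big)\big([t^{i'+l}]\psi^{i}\big).$$
This involves only $\psi_1,\dots,\psi_4$, which agree with $\psi^*$ because $r\ge3$. Grouping the terms by $l=0,1,\dots$ gives
$$\theta_3=-(\tfrac43+3+1)+(8+6)-8=\tfrac23,$$
$$\theta_4=(\tfrac53+7+6+\tfrac43)-(20+42+16)+(60+56)-\tfrac{160}3=\tfrac23 .$$
Both are nonzero. ∎

### A.7 Proof of Theorem 4

At $\theta=\vartheta$, a linear change of variables replaces $W_iM_i$ by $f_i$ in the first supremum. The objective divided by $N$ has gradient $(0,S)$ at $(\hat\lambda,0)$, and $S=O_p(N^{-1/2})$ in both parts of the theorem.

We have $\max_i|f_i|=O_p(N^{1/4})$, $\int f^2d\mu_N\to_p\sigma^2$ and $\|\int fg\,d\mu_N\|=o_p(1)$. As in Step 4 of Lemma 3, the Hessian is $-\mathrm{diag}(I,\sigma^2)+o_p(1)$, uniformly on the ball of radius $N^{-1/2}\log N$ around $(\hat\lambda,0)$. By concavity the maximizer lies in this ball with probability approaching one, and
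$$\mathit{LR}(\vartheta)=NS^2/\sigma^2+o_p(1).$$
Both limits now follow from (3). ∎
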